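# The Limits of Local Defense in Network General Lotto Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Defensive resources in a network are often assigned by a local measure of importance, such as node degree. We ask how much this costs against a strategic attacker who knows the whole network. Our setting is the Network General Lotto game of Aghajan, Paarporn, and Marden, in which budgets hold in expectation and the defender keeps a link only by winning both of its endpoints. Their degree-proportional defense is optimal on bipartite networks, and their bounds certify half of the optimal payoff on arbitrary networks. We determine the best guarantee that a defense of this kind can have. For every pair of budgets, we give an explicit randomized degree-proportional defense that secures a fraction $4\sqrt3-6\approx 0.928$ of the max-min value on every network. Whenever the attacker's budget is at least the defender's, this constant cannot be improved. This remains true when the allocation to each node may depend on shared randomness and on the node's entire neighborhood, up to a radius logarithmic in the size of the network. In the same budget regime, we find the sharp lower bound on the best degree-proportional payoff in terms of the max-min value, and show that the corresponding sharp factor for a local attacker is $4/3$.

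## I. Introduction

The operator of a communication or supply network must divide a limited security budget among many sites. A common practice is to fund each site according to a simple statistic, such as its number of links. Such rules require no global optimization and little information. An adversary, however, may exploit features of the network that no such statistic reveals.

Aghajan, Paarporn, and Marden [1] introduced a model in which this tension can be measured. A defender and an attacker place resources on the nodes of a graph, subject to budgets $X$ and $Y$ that hold in expectation. The defender's payoff is the fraction of edges on which it wins both endpoints. They showed that on a bipartite graph it is optimal for the defender to draw a random total and split it in proportion to the degrees. On other graphs, the same strategy gives their lower bound on the max-min value. Their upper bound is larger by a factor that approaches two.

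In this paper, we ask how far this way of defending a network can be improved. There are two natural options: randomize the total differently, or let each node use more information than its degree. We show that the first gives 92.8% of the optimum on all networks, and that local information adds nothing further in the worst case.

### A. First illustrative examples

Let $X=Y$, and consider three networks in which every node has the same large degree $d$. The numbers below are limits as $d\to\infty$. They follow from [1], inequality (11), and Lemma V.5.

(a) On the complete bipartite graph $K_{d,d}$, the max-min value is $1/4$.

(b) On the complete graph $K_{d+1}$, it is $1/3$. As in (a), this is achieved by giving the same random amount to every node.

(c) Now take disjoint copies of both graphs, with half of the nodes in copies of each kind. A defender who distinguishes the two kinds secures the average, $14/48$. A defender who treats all nodes alike secures at most $13/48$. The attacker places its largest bids on one side of each bipartite copy, intermediate bids on the complete graphs, and its smallest bids on the remaining nodes.

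Thus a local rule loses on a mixture of networks, although it is adequate for each of them. We show that a mixture of this kind, with about 46% of its nodes in the non-bipartite part, is the worst case among all networks.

### B. Our Contributions

Let $\alpha=4\sqrt3-6\approx0.928$. For all budgets, we construct one distribution of the total resource whose degree-proportional split secures a fraction $\alpha$ of the max-min value on every network (Theorem III.1). A new distribution is necessary, since the one in [1] can fall to $6/7\approx0.857$ of the optimum (Remark V.1). For $Y\ge X$, we refine the guarantee to a sharp parabolic bound in terms of the max-min value (Theorem III.2).

We then show that $\alpha$ cannot be improved at any budgets with $Y\ge X$. On suitable connected regular networks, no defense that uses neighborhoods of logarithmic radius and shared randomness does better, even if its rule is designed for that network (Theorem IV.1).

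Locality is more costly for the attacker. A local attack always holds the defender to $4/3$ times the max-min value, and for $Y\ge X$ no smaller factor is possible (Proposition VI.1).

The main difficulty is to compare a restricted defense with an optimum that we do not compute. We convert any good response to our defense into a bound that holds for *every* defense. The conversion places the nodes on a circle, reflects each one independently, and rotates the circle at random (Lemma V.4).

### C. Related work

General Lotto games with additive objectives were solved in [2]–[4]; see [5] for a recent survey. Perfectly correlated bids by a player who needs several items appear in weakest-link contests [6] and in AND–OR auctions [7]. The closest work is [1], which is the source of the model and of the degree-proportional split. Later papers restrict one player's allocations in the additive game [8], or use a network to route several types of resources [9]. We know of no subsequent improvement of the guarantee in [1] for arbitrary graphs.

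Several of our tools are standard. These include Lagrange multipliers for the budgets [4] and bidding at quantiles of the opponent's distribution. Random rotations are a familiar way to couple uniform variables [10]. The constants $1/4$ and $1/3$ also arise in min sum vertex cover on regular graphs [11]. Ramanujan graphs of high girth are a classical obstruction to local algorithms [12], including those for maximum cut [13]. Our contributions are the two-part network, the reflected-circle inequality that proves it extremal, and the resulting defense.

**Notation:** We write $z_+=\max\{z,0\}$ and use bold letters for random variables.

## II. Problem Formulation

A network is a finite simple graph $G=(V,E)$ with $n\ge2$ nodes. Isolated nodes do not affect payoffs, so we assume that there are none. Let $d_i$ be the degree of node $i$, and let $p_i=d_i/(2|E|)$. Angle brackets denote an average over the edges $\{i,j\}\in E$. For any $z\in\mathbb R^V$,
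$$\langle z_i+z_j\rangle=2\sum_{i\in V}p_iz_i. \tag{1}$$

The defender $\mathcal X$ and the attacker $\mathcal Y$ have budgets $X,Y>0$, and we set $\rho=Y/X$. A player with budget $Z$ chooses a strategy from $\mathbb F(Z)$, the set of distributions on $\mathbb R_+^V$ with expected coordinate sum at most $Z$. The allocations $\mathbf x\sim F_{\mathcal X}$ and $\mathbf y\sim F_{\mathcal Y}$ are independent. As in [1], ties go to the defender, whose payoff is
$$\pi_{\mathcal X}(F_{\mathcal X},F_{\mathcal Y};G)=\big\langle \mathbb P(\mathbf x_i\ge \mathbf y_i,\ \mathbf x_j\ge \mathbf y_j)\big\rangle .$$
The guarantee of a defense $F$ and the max-min value are
$$S(F;G)=\inf_{F_{\mathcal Y}\in\mathbb F(Y)}\pi_{\mathcal X}(F,F_{\mathcal Y};G),\qquad S^*(G)=\sup_{F\in\mathbb F(X)}S(F;G).$$

**Definition II.1.** A defense is *degree-proportional* if $\mathbf x_i=p_i\mathbf u$ for all $i$, where $\mathbf u\ge0$ is a random variable with $\mathbb E\mathbf u\le X$. The supremum of $S(F;G)$ over these defenses is denoted by $S^{\deg}(G)$.

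**Definition II.2.** Give the nodes i.i.d. random labels. Let $\mathbf B_r(i)$ be the labelled subgraph induced by the nodes within distance $r$ of $i$, rooted at $i$. A strategy of either player is *$r$-local* if it allocates $f(\boldsymbol\omega,\mathbf B_r(i))$ to each node $i$. Here $\boldsymbol\omega$ is a shared random variable independent of the labels, and $f$ is measurable and invariant under isomorphisms of rooted labelled graphs. The function $f$ may be chosen with knowledge of $G$, $X$, and $Y$.

Every degree-proportional defense is $1$-local. We use two reference payoffs:
$$\gamma=\frac1\rho\int_0^\rho(1-2t)_+\,dt=\begin{cases}1-\rho,&\rho\le\frac12,\\[2pt] \frac1{4\rho},&\rho\ge\frac12,\end{cases}\qquad 
\kappa=\frac1\rho\int_0^\rho(1-t)_+^2\,dt=\begin{cases}1-\rho+\frac{\rho^2}3,&\rho\le1,\\[2pt] \frac1{3\rho},&\rho\ge1.\end{cases}$$
By [1, Theorems 3.1 and 4.1], a degree-proportional defense guarantees $\gamma$ on every network, and $S^*(G)=\gamma$ when $G$ is bipartite. We will see that $S^*(G)\le\kappa$ always holds. Finally, set
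$$\beta=\rho(\kappa-\gamma)=\int_0^{\min\{\rho,1\}}\min\{t,1-t\}^2\,dt. \tag{2}$$

## III. Degree-Proportional Defenses

### A. Performance guarantees

We describe a defense by a *profile*, which is a continuous nonincreasing function $\phi:[0,\rho]\to\mathbb R_+$ with $\phi(\rho)=0$, not identically zero. The defense $F_\phi$ draws $\boldsymbol\tau\sim\mathrm{Unif}[0,\rho]$ and allocates
$$\mathbf x_i=p_i\mathbf u,\qquad \mathbf u=\frac{Y\phi(\boldsymbol\tau)}{\int_0^\rho\phi(t)\,dt}. \tag{3}$$
Its expected cost is $Y/\rho=X$.

**Theorem III.1.** *Let $X,Y>0$ and $\alpha=4\sqrt3-6$. Define $\phi$ as follows.*

*If $\rho\ge3/5$, set $k=\min\{\frac12,\rho-\frac14\}$, $\epsilon=\alpha k$, $c=\min\{\frac12,\rho-\frac\epsilon2\}$, and*
$$\phi(t)=2(c-t)_++\frac{\epsilon}{2k}\left(\frac12-\frac{|t-c|}{\epsilon}\right)_+^2. \tag{4}$$

*If $\rho<3/5$, set $a=\rho-4\alpha\beta$ and*
$$\phi(t)=(a-t)_++(\rho-t). \tag{5}$$

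*Then $\phi$ is a profile, and on every network $G$,*
$$S(F_\phi;G)\ge\alpha\,S^*(G).$$

The profile depends only on $Y/X$. If it may also be tuned to the network, a more precise bound holds.

**Theorem III.2.** *Let $Y\ge X$, let $G$ be any network, and write $S^*(G)=\frac{X}{12Y}(3+s)$. Then $s\in[0,1]$ and*
$$S^{\deg}(G)\ge\frac{X}{12Y}\,(3+s^2). \tag{6}$$
*In particular, $S^*(G)-S^{\deg}(G)\le \frac{X}{48Y}$.*

### B. Interpretation of the strategy

Suppose that $Y\ge X$. The defense in [1] has profile $(1-2t)_+$, so its total is either zero or uniform on $[0,4Y]$. Profile (4) replaces the corner at $t=1/2$ by a parabola:
$$\phi(t)=\begin{cases}1-2t,&0\le t\le2-\sqrt3,\\[2pt] \dfrac{(\sqrt3-1-t)^2}{2\sqrt3-3},&2-\sqrt3\le t\le\sqrt3-1,\\[2pt] 0,&t\ge\sqrt3-1.\end{cases}$$
The defender now makes a positive allocation with probability $(\sqrt3-1)X/Y$, rather than $X/(2Y)$. The density of the total is proportional to $u^{-1/2}$ on $(0,\sqrt3\,Y)$ and is constant on $(\sqrt3\,Y,(2+\sqrt3)Y)$. The additional small allocations are useful on networks far from bipartite, where the attacker must win more than half of the nodes to disable every edge.

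## IV. Beyond Degree Information

One might hope to recover the remaining loss by using clustering coefficients, counts of short cycles, or other local statistics. The next theorem rules this out in the worst case.

**Theorem IV.1.** *Fix $X,Y>0$, $\epsilon\in(0,1)$, and $\eta>0$. There are constants $C>0$ and $d$, and infinitely many connected $d$-regular networks $G$, such that*
$$S^*(G)\ge\gamma+\epsilon(\kappa-\gamma)-\eta, \tag{7}$$
*while every $r$-local defense $F\in\mathbb F(X)$ with $r\le C\log n$ satisfies*
$$S(F;G)\le\gamma+\frac{\epsilon^2X}{12Y}+\eta. \tag{8}$$

For $Y\ge X$, the two bounds tend to $\frac{X}{12Y}(3+\epsilon)$ and $\frac{X}{12Y}(3+\epsilon^2)$ as $\eta\to0$. Hence (6) is sharp along the whole parabola. At $\epsilon=2\sqrt3-3$, their ratio is
$$\frac{3+\epsilon^2}{3+\epsilon}=4\sqrt3-6 .$$
Therefore the constant in Theorem III.1 is optimal among local defenses at every pair of budgets with $Y\ge X$. When $Y<X$, a small choice of $\epsilon$ still gives networks on which all local defenses are strictly suboptimal.

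## V. Analysis and Proofs

For $A\subseteq V$, let $p(A)=\sum_{i\in A}p_i$, and let $e(A)$ be the fraction of edges with both endpoints in $A$. By (1),
$$e(V\setminus A)=1-2p(A)+e(A). \tag{9}$$
We will also use
$$\alpha^2=12(1-\alpha),\qquad 1-\alpha=\frac1{7+4\sqrt3}>\frac1{14}.$$

### A. Profile defenses and quantile attacks

We first allow each node its own profile.

**Lemma V.1.** *Let $(\phi_i)_{i\in V}$ be profiles and $\Phi=\sum_ip_i\int_0^\rho\phi_i$. Let $F$ allocate $\mathbf x_i=Yp_i\phi_i(\boldsymbol\tau)/\Phi$, where $\boldsymbol\tau\sim\mathrm{Unif}[0,\rho]$. Then $F\in\mathbb F(X)$ and*
$$\rho S(F;G)\ge\min_{v\in[0,\rho]^V}L(v),\qquad L(v):=\langle\min\{v_i,v_j\}\rangle+\sum_ip_i\phi_i(v_i)-\Phi .$$
*If $\phi_i(t)=\int_t^\rho w_i$ and $A_t=\{i:v_i\le t\}$, then*
$$L(v)=\int_0^\rho\Big[e(V\setminus A_t)+\sum_ip_iw_i(t)\big(1_{\{i\in A_t\}}-t\big)\Big]dt. \tag{10}$$

*Proof.* The expected cost is $Y/\rho=X$. Fix $y\in\mathbb R_+^V$. Let $v_i$ be the largest $t\in[0,\rho]$ with $Yp_i\phi_i(t)/\Phi\ge y_i$, or zero if there is no such $t$. The defender wins node $i$ whenever $\boldsymbol\tau<v_i$. Moreover, $y_i\ge Yp_i\phi_i(v_i)/\Phi$. This follows from continuity if $v_i<\rho$, and from $\phi_i(\rho)=0$ otherwise. Hence
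$$\rho\,\pi_{\mathcal X}(F,y;G)\ge\langle\min\{v_i,v_j\}\rangle\ge\min L+\Phi\Big(1-\frac1Y\sum_iy_i\Big).$$
The last term has nonnegative expectation under every admissible attack, which proves the bound.

For (10), use $\min\{v_i,v_j\}=\int_0^\rho1_{\{i,j\notin A_t\}}dt$, $\ \phi_i(v_i)=\int_0^\rho w_i(t)1_{\{i\in A_t\}}dt$, and $\int_0^\rho\phi_i=\int_0^\rho t\,w_i(t)\,dt$. ∎

The next lemma bounds the guarantee of a defense from above, whatever its correlations.

**Lemma V.2.** *Let $F\in\mathbb F(X)$, and let $\mathbf U$ be a random vector in $[0,1]^V$. Assume one of the following.*

*(a) Every $\mathbf U_i$ is uniform on $[0,1]$.*

*(b) All $\mathbf x_i$ have the same law under $F$, and the average of the $n$ laws of the $\mathbf U_i$ is uniform on $[0,1]$.*

*Then $\rho S(F;G)\le\langle\mathbb E\min\{\mathbf U_i,\mathbf U_j,\rho\}\rangle$. In case (a), the same bound therefore holds for $\rho S^*(G)$.*

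*Proof.* For $t>0$, let $q_i(t)=\min\{z\ge0:\mathbb P(\mathbf x_i>z)\le t\}$, so that $\int_0^\infty q_i=\mathbb E\mathbf x_i$. Under either assumption, all $\mathbf U_i$ are almost surely positive, and
$$\sum_i\mathbb E\,q_i(\mathbf U_i/\rho)=\sum_i\int_0^1q_i(t/\rho)\,dt\le\rho X=Y .$$
Fix $\zeta\in(0,1)$. With probability $\zeta$, the attacker allocates nothing. Otherwise it draws $\mathbf U$ and allocates $\mathbf y_i=q_i(\mathbf U_i/\rho)+\zeta Y/n$. The expected cost is at most $(1-\zeta)(1+\zeta)Y\le Y$.

In the second event, and given $\mathbf U$, the defender wins node $i$ with probability at most $\mathbf U_i/\rho$. It therefore wins edge $\{i,j\}$ with probability at most $\min\{\mathbf U_i,\mathbf U_j,\rho\}/\rho$. Let $\zeta\to0$. ∎

Taking the $\mathbf U_i$ independent and uniform gives
$$S^*(G)\le\kappa. \tag{11}$$

### B. Guarantees on arbitrary networks

We need two further choices of $\mathbf U$. The first is built from a cut.

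**Lemma V.3.** *For every $A\subseteq V$,*
$$\rho\,(S^*(G)-\gamma)\le2\beta\,\big(e(A)+e(V\setminus A)\big).$$

*Proof.* Choose $A$ or $V\setminus A$ by a fair coin. Given the choice, draw the $\mathbf U_i$ independently, uniformly on $[0,\frac12]$ for the chosen set and on $[\frac12,1]$ for its complement. Each $\mathbf U_i$ is then uniform on $[0,1]$.

For $t\in[0,1]$, the probability that $\min\{\mathbf U_i,\mathbf U_j\}>t$ is $(1-2t)_+$ if the edge crosses the cut. Otherwise it is $(1-2t)_++2\min\{t,1-t\}^2$. Integrate, and apply (2) and Lemma V.2(a). ∎

The second choice gives the sharp constant. Define $\ell(z,z')=\min\{|z|,|z'|\}$ if $zz'>0$, and $\ell(z,z')=0$ otherwise.

**Lemma V.4.** *Let $\rho\ge\frac12$ and $k=\min\{\frac12,\rho-\frac14\}$. For every $\sigma\in[-\frac12,\frac12]^V$,*
$$\rho S^*(G)\le\frac14+k\,\langle\ell(\sigma_i,\sigma_j)\rangle+\frac12\sum_ip_i\Big(\frac12-|\sigma_i|\Big)^2 .$$

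*Proof.* Let $\boldsymbol\theta$ be uniform on $[0,1)$ and let the $\boldsymbol\xi_i$ be uniform signs, all independent. Set
$$\mathbf U_i=\boldsymbol\theta+\boldsymbol\xi_i\Big(\frac14+\frac{\sigma_i}2\Big)\pmod 1 .$$
Each $\mathbf U_i$ is uniform. Fix an edge $\{i,j\}$ and abbreviate $\ell=\ell(\sigma_i,\sigma_j)$. Given the signs, $\mathbf U_i$ and $\mathbf U_j$ lie at a fixed distance $\delta\in[0,\frac12]$ on the circle $\mathbb R/\mathbb Z$. With equal probabilities, this distance is
$$\delta_1=\frac{|\sigma_i-\sigma_j|}2\qquad\text{or}\qquad\delta_2=\frac{1-|\sigma_i+\sigma_j|}2 .$$

Two arcs of length $1-t$ at offset $\delta$ overlap in length $(1-t-\delta)_++(\delta-t)_+$. This is the conditional probability that $\min\{\mathbf U_i,\mathbf U_j\}>t$. Since $\delta\le\frac12\le\rho$, its integral over $t\in[0,\rho]$ is
$$\frac14+\Big(\frac12-\delta\Big)^2-\frac12(1-\rho-\delta)_+^2. \tag{12}$$

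We average (12) over $\delta_1$ and $\delta_2$. In the second term, the products $\sigma_i\sigma_j$ cancel. Using $|\sigma_i-\sigma_j|=|\sigma_i|+|\sigma_j|-2\ell$, its average is
$$\begin{aligned}\frac{(1-|\sigma_i-\sigma_j|)^2+(\sigma_i+\sigma_j)^2}8&=\frac{1-2|\sigma_i-\sigma_j|+2\sigma_i^2+2\sigma_j^2}8\\&=\frac\ell2+\frac14\Big(\frac12-|\sigma_i|\Big)^2+\frac14\Big(\frac12-|\sigma_j|\Big)^2 .\end{aligned}$$

We claim that the average of $\frac12(1-\rho-\delta)_+^2$ is at least $(\frac12-k)\ell$. This is trivial if $\ell=0$ or $\rho\ge\frac34$. Otherwise $\sigma_i\sigma_j>0$, so $(\delta_1+\delta_2)/2=\frac14-\frac\ell2$. By convexity and the inequality $(z+z')^2\ge4zz'$, the average is at least
$$\frac12\Big(\frac34-\rho+\frac\ell2\Big)^2\ge\Big(\frac34-\rho\Big)\ell=\Big(\frac12-k\Big)\ell .$$

Consequently,
$$\mathbb E\min\{\mathbf U_i,\mathbf U_j,\rho\}\le\frac14+k\ell+\frac14\Big(\frac12-|\sigma_i|\Big)^2+\frac14\Big(\frac12-|\sigma_j|\Big)^2 .$$
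Average over the edges using (1), and apply Lemma V.2(a). ∎

*Proof of Theorem III.1:* We apply Lemma V.1 with $\phi_i=\phi$ for all $i$. Write $S^*=S^*(G)$ and fix $v\in[0,\rho]^V$.

**Case $\rho\ge3/5$.** The interval $[c-\frac\epsilon2,c+\frac\epsilon2]$ lies in $[0,\rho]$. The second term of (4) has slope at most $1/(2k)\le2$ on $[0,c]$ and is nonincreasing afterwards. Thus $\phi$ is a profile, and $\Phi=c^2+\epsilon^2/(24k)$.

Let $\sigma_i$ be the point of $[-\frac12,\frac12]$ nearest to $(v_i-c)/\epsilon$. Checking the possible signs of $v_i-c$ and $v_j-c$ gives
$$\min\{v_i,v_j\}+(c-v_i)_++(c-v_j)_+=c+\ell(v_i-c,v_j-c)\ge c+\epsilon\,\ell(\sigma_i,\sigma_j).$$
By (1) and then Lemma V.4,
$$L(v)\ge c-\Phi+\epsilon\langle\ell(\sigma_i,\sigma_j)\rangle+\frac\epsilon{2k}\sum_ip_i\Big(\frac12-|\sigma_i|\Big)^2\ge c-\Phi+\frac\epsilon k\Big(\rho S^*-\frac14\Big).$$
Lemma V.1 now yields
$$\rho S(F_\phi;G)\ge\frac14-\Big(\frac12-c\Big)^2-\frac{\epsilon^2}{24k}+\frac\epsilon k\Big(\rho S^*-\frac14\Big). \tag{13}$$
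So far, the only facts used about $\epsilon$ and $c$ are that $\epsilon>0$ and $[c-\frac\epsilon2,c+\frac\epsilon2]\subseteq[0,\rho]$.

Substituting $\epsilon=\alpha k$ and $\alpha^2=12(1-\alpha)$, we obtain
$$\rho\big(S(F_\phi;G)-\alpha S^*\big)\ge\frac{1-\alpha}4(1-2k)-\Big(\frac12-c\Big)^2. \tag{14}$$
If $\rho\ge\frac34$, then $k=c=\frac12$, and the right side is zero.

Otherwise $k=\rho-\frac14\ge\frac7{20}$, and $z:=1-2k$ lies in $(0,\frac3{10}]$. Since $(1-\alpha)k/2>\frac1{80}\ge\frac z{24}$,
$$\frac12-c=\Big(\frac z4-\frac{(1-\alpha)k}2\Big)_+\le\frac{5z}{24}.$$
Therefore $(\frac12-c)^2\le\frac{5z}{384}<\frac z{56}<\frac{(1-\alpha)z}4$, and the right side of (14) is positive.

**Case $\rho<3/5$.** By (2), $0<\beta\le\rho^3/3$, so $0<a<\rho$. Thus (5) is a profile, with $w=2$ on $[0,a)$ and $w=1$ on $[a,\rho]$.

For $t<a$, identity (9) shows that the integrand in (10) equals $1-2t+e(A_t)\ge1-2t$. For $t\ge a$, (9) and Lemma V.3 show that it equals
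$$\frac12-t+\frac{e(A_t)+e(V\setminus A_t)}2\ \ge\ \frac12-t+\frac{\rho(S^*-\gamma)}{4\beta}.$$
Integrating and using $\rho-a=4\alpha\beta$ gives
$$L(v)\ge\frac{a(1-a)+\rho(1-\rho)}2+\alpha\rho\,(S^*-\gamma).$$
It remains to verify that
$$a(1-a)+\rho(1-\rho)\ge2\alpha\rho\gamma. \tag{15}$$

Suppose that $\rho\le\frac12$, so $\rho\gamma=\rho(1-\rho)$. Put $h=\rho-a\le\frac43\rho^3\le\frac\rho3$. For positive $\rho$, the function $\rho^2(1-\frac53\rho)$ has maximum $\frac4{75}$. Hence
$$\rho(1-\rho)-a(1-a)=h(1-2\rho+h)\le\frac43\rho^3\Big(1-\frac53\rho\Big)\le\frac{16\rho}{225}<\frac\rho{14}<2(1-\alpha)\rho(1-\rho),$$
which gives (15).

Suppose instead that $\rho=\frac12+z$ with $0<z<\frac1{10}$, so $\rho\gamma=\frac14$. By (2), $\frac1{24}\le\beta\le\frac1{24}+\frac z4$. Thus $\frac12-a=4\alpha\beta-z$ lies in $[0,\frac\alpha6]$. Since $\frac{\alpha^2}{36}=\frac{1-\alpha}3$ and $z^2<\frac1{100}<\frac{1-\alpha}6$,
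$$a(1-a)+\rho(1-\rho)=\frac12-\Big(\frac12-a\Big)^2-z^2\ge\frac12-\frac{1-\alpha}2=\frac\alpha2 .$$
This is (15). ∎

*Proof of Theorem III.2:* For $\rho\ge1$, the bounds $\gamma\le S^*(G)\le\kappa$ give $s\in[0,1]$. If $s=0$, then (6) is the guarantee of [1]. If $s>0$, use (4) with $k=c=\frac12$ and $\epsilon=s$. Inequality (13) becomes
$$\rho S(F_\phi;G)\ge\frac14-\frac{s^2}{12}+2s\cdot\frac s{12}=\frac{3+s^2}{12}.$$
The last assertion follows from $s-s^2\le\frac14$. ∎

### C. Networks that limit local defenses

We first analyze mixtures like the one in Section I-A.

**Lemma V.5.** *Let $H$ be a $d$-regular graph whose adjacency eigenvalues are all at least $-\lambda d$, where $\lambda>0$. Let $G_0$ be a disjoint union of a $d$-regular bipartite graph and copies of $H$. Suppose that the copies of $H$ contain a fraction $\epsilon\in(0,1]$ of the nodes.*

*(a) Some defense guarantees $\gamma+\epsilon(\kappa-\gamma)-\lambda$ on $G_0$. If $\epsilon=1$, this defense is degree-proportional.*

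*(b) If all $\mathbf x_i$ have the same law under $F\in\mathbb F(X)$, then $S(F;G_0)\le\gamma+\epsilon^2/(12\rho)$.*

*Proof.* (a) Apply Lemma V.1 with $w_i(t)=2\cdot1_{\{t\le1/2\}}$ on the bipartite part and $w_i(t)=2(1-t)_+$ on the copies of $H$. The integrand in (10) is the average of the corresponding integrands for these parts, weighted by their sizes. On the bipartite part, it is at least $(1-2t)_+$ by (9).

Consider a copy of $H$ in which a fraction $b$ of the nodes lie outside $A_t$. Decompose the indicator vector of these nodes into a constant vector and an orthogonal one. The eigenvalue bound shows that they span a fraction at least $b^2-\lambda b(1-b)\ge b^2-\lambda$ of the edges of the copy. For $t\le1$, the integrand for this copy is therefore at least
$$b^2-\lambda+2(1-t)(1-b-t)=(1-t)^2+(b-1+t)^2-\lambda\ge(1-t)^2-\lambda .$$
For $t>1$, it is nonnegative. Integration gives $L(v)\ge\rho\,[(1-\epsilon)\gamma+\epsilon\kappa-\lambda]$.

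(b) Let $B_1,B_2$ be the sides of the bipartite part. By regularity, each contains a fraction $(1-\epsilon)/2$ of the nodes. Draw the $\mathbf U_i$ independently and uniformly from
$$\Big[0,\frac{1-\epsilon}2\Big]\text{ on }B_1,\qquad\Big[\frac{1-\epsilon}2,\frac{1+\epsilon}2\Big]\text{ on the copies of }H,\qquad\Big[\frac{1+\epsilon}2,1\Big]\text{ on }B_2 .$$
The average of their laws is uniform on $[0,1]$.

On these three intervals, $g(t):=\langle\mathbb P(\min\{\mathbf U_i,\mathbf U_j\}>t)\rangle$ equals $1-2t$, $\ (\frac{1+\epsilon}2-t)^2/\epsilon$, and $0$, respectively. Equivalently,
$$g(t)=(1-2t)_++\epsilon\Big(\frac12-\frac{|t-1/2|}\epsilon\Big)_+^2 .$$
The second term has total integral $\epsilon^2/12$. Lemma V.2(b) gives $\rho S(F;G_0)\le\int_0^\rho g\le\rho\gamma+\epsilon^2/12$. ∎

To hide the difference between the two parts, we use the following result of Lubotzky, Phillips, and Sarnak [14]. *If $d-1$ is a prime congruent to $1$ modulo $4$, then for infinitely many $N$ there is a connected, non-bipartite, $d$-regular graph $H$ on $N$ nodes with girth at least $\frac23\log_{d-1}N$ and all adjacency eigenvalues at least $-2\sqrt{d-1}$.* For these graphs we may take $\lambda=2/\sqrt d$.

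Let $H'$ be the bipartite double cover of $H$. Its node set is $V(H)\times\{0,1\}$, and $(i,0)$ is adjacent to $(j,1)$ whenever $i$ and $j$ are adjacent in $H$. It is connected and $d$-regular, and its girth is at least that of $H$.

*Proof of Theorem IV.1:* The bounds are continuous in $\epsilon$ and $\eta$ is arbitrary, so we may assume that $\epsilon=m_1/m$ with integers $0<m_1<m$. Fix $d$ as above with $2/\sqrt d\le\eta/2$, and take $N$ large. Let $G_0$ consist of $2m_1$ copies of $H$ and $m-m_1$ copies of $H'$. It has $n=2mN$ nodes, of which a fraction $\epsilon$ lie in copies of $H$.

Index the components cyclically by $l$. Delete one edge $\{a_l,b_l\}$ from each, and add the edges $\{a_l,b_{l+1}\}$. Call the resulting $d$-regular graph $G$. Since $d$ is even, no component of $G_0$ has a bridge, so $G$ is connected. A cycle that uses a new edge must pass through some component from $b_l$ to $a_l$ without using the deleted edge. Hence the girth has not decreased.

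At most $2m$ of the $mNd$ edges were replaced. Thus, for every defense $F$,
$$|S(F;G)-S(F;G_0)|\le1/N .$$
For $N\ge2/\eta$, Lemma V.5(a) now gives (7).

Set $C=1/(4\log d)$. If $N$ is large and $r\le C\log n$, then the girth of $G$ exceeds $2r+2$. Every radius-$r$ neighborhood in $G$ is then the same rooted tree. Under an $r$-local defense, all $\mathbf x_i$ consequently have the same law, and Lemma V.5(b) gives (8). ∎

**Remark V.1.** Let $Y\ge X$, and take $G_0$ with $\epsilon=\frac12$. The defense of [1] is nonzero with probability $X/(2Y)$, and then gives every node a common amount uniform on $[0,4Y/n]$. Let the attacker place slightly less than $4Y/n$ on each of the $n/4$ nodes of $B_1$, and spread the remainder over all nodes. The defender's payoff is then arbitrarily close to $X/(4Y)$. By Lemma V.5(a), the max-min value is at least $7X/(24Y)-\lambda$. The worst-case ratio of that defense is therefore at most $6/7$.

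## VI. Performance of Local Attacks

The equilibrium attack in [1] uses the bipartition of the network, which is global information. The following result measures what the attacker loses without such information.

**Proposition VI.1.** *Let $X,Y>0$.*

*(a) On every network $G$, a $1$-local attack holds every defense to a payoff of at most $\kappa\le\frac43S^*(G)$.*

*(b) For every $\eta>0$, there are $C>0$ and infinitely many connected regular bipartite networks on which one degree-proportional defense earns at least $\kappa-\eta$ against every $r$-local attack with $r\le C\log n$. If $Y\ge X$, this payoff equals $\frac43S^*(G)-\eta$.*

*Proof.* (a) Put $b_0=(1-\rho)_+^2$ and $\psi(t)=((1-t)^2-b_0)_+$ for $t\in[0,1]$. Its integral is $\Psi=\rho(\kappa-b_0)>0$. Let $\mathbf y_i=Yp_i\psi(\mathbf U_i)/\Psi$, where the $\mathbf U_i$ are independent and uniform on $[0,1]$. This attack is $1$-local and has expected cost $Y$.

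Given an allocation $x$, the defender wins node $i$ with probability at most $\sqrt{b_i}$, where $b_i=b_0+\Psi x_i/(Yp_i)$. By independence and (1), its payoff is at most
$$\big\langle\sqrt{b_ib_j}\big\rangle\le\sum_ip_ib_i=b_0+\frac\Psi Y\sum_ix_i .$$
Under an admissible defense, the expectation is at most $b_0+\Psi/\rho=\kappa$. Finally, (2) gives $\beta\le\min\{\rho^3/3,\,1/12\}\le\rho\gamma/3$. Hence $\kappa\le\frac43\gamma\le\frac43S^*(G)$.

(b) Take $H$, $H'$, and $C$ as in Section V-C, with $\lambda\le\eta$ and $N$ large. Given an $r$-local attack on $H'$, apply its rule $f$ to the union of two copies of $H$. Both networks are $d$-regular, have $2N$ nodes, and have girth greater than $2r+2$. The joint law of the attack at the endpoints of an edge is therefore the same in both. In particular, the transferred attack is admissible.

The defense of Lemma V.5(a) with $\epsilon=1$ gives the same random amount to every node. It thus earns the same payoff against the two attacks, and this payoff is at least $\kappa-\lambda$. For $Y\ge X$, we have $\kappa=\frac43\gamma=\frac43S^*(H')$. ∎

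## VII. Conclusion and Future Research

We determined the worst-case cost of defending a network with local information in the Network General Lotto game. A degree-proportional split of a suitably randomized total secures a fraction $4\sqrt3-6$ of the max-min value on all networks and at all budgets. When the attacker is at least as rich as the defender, neighborhoods of logarithmic radius do not improve this constant, and the corresponding factor for the attacker is $4/3$.

For a fixed budget ratio with $Y<X$, our results place the best local guarantee in $[4\sqrt3-6,\,1)$ but do not determine it. It would also be useful to know how much better a polynomial-time defender can do with access to the whole network, and what the sharp constant is when each target depends on more than two nodes.
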